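\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\var}{\mathit{Var}}
\newcommand{\fs}{\mathrm{fs}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\proj}{\mathord{\downarrow}}
\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\The}[1]{\Theta^p_{#1}}
\newcommand{\fam}{\mathcal{X}}

\title{Questioning the ghosts:\\
The oracle complexity of size after forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of size after forgetting asks whether the result of eliminating some variables from a CNF formula has a CNF representation within a given size, written in unary. Liberatore placed it between $D^p$ and $\Sig2$ for Horn formulae and between $D^p_2$ and $\Sig3$ in general, and conjectured completeness for the upper classes. This article shows that neither end of either interval is the answer, unless the polynomial hierarchy collapses. On inputs of length $N$, the Horn problem is solved in polynomial time with $2\log_2N+O(1)$ calls to an NP oracle, and the general problem with $\log_2N+O(\log\log N)$ calls to a $\Sig2$ oracle. Unless the hierarchy collapses, $(1-\varepsilon)\log_2N$ calls to the respective oracles do not suffice for any $\varepsilon>0$, even if the formula is minimal and the bound is its own size. With the bound in binary, the general problem is NEXP-complete.
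\end{abstract}

\section{Introduction}

Forgetting keeps what a formula says about some variables and discards the other variables. It is often done to save space, but may have the opposite effect. The following example is taken from Liberatore~\cite{ghosts}:
\begin{equation}\label{hourglass}
\{a_1a_2a_3\to w,\quad w\to b_1,\quad w\to b_2,\quad w\to b_3\}.
\end{equation}
This formula has ten literal occurrences. Once $w$ is forgotten, each $b_j$ needs its own clause $a_1a_2a_3\to b_j$, and the total becomes twelve.

How hard is it to tell how large the result has to be? For a size bound written in unary, Liberatore proved the question $D^p$-hard and in $\Sig2$ for Horn formulae, and $D^p_2$-hard and in $\Sig3$ for CNF formulae. His hardness results hold for minimal formulae, which ensures that a change in size is caused by forgetting and not by redundancy in the input. He left both gaps open, and conjectured that the problems are complete for $\Sig2$ and $\Sig3$.

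The conjecture follows the obvious algorithm, which guesses a small formula and then compares it with the input. The comparison costs a quantifier alternation. This cost need not be paid once per guess, because all correct guesses represent the same function. An oracle can search for partial descriptions of that function, and a binary search reveals how informative the best of them is. A description that informative determines the function, and can replace the input formula in the comparison.

The main results of this article are that logarithmically many oracle calls are therefore enough and, unless the polynomial hierarchy collapses, necessary. In the table, the size bound is unary, $N$ is the length of the input and $\varepsilon$ is any positive constant. Logarithms are in base two.

\begin{center}
\begin{tabular}{l|c|c}
 & Horn formulae & CNF formulae\\ \hline
previous bounds~\cite{ghosts} & $D^p$-hard, in $\Sig2$ & $D^p_2$-hard, in $\Sig3$\\ \hline
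new upper bound & $\The2=\Delta^p_2[\log n]$ & $\The3=\Delta^p_3[\log n]$\\
oracle & NP & $\Sig2$\\
calls that suffice & $2\log N+O(1)$ & $\log N+O(\log\log N)$\\
too few, barring a collapse & $(1-\varepsilon)\log N$ & $(1-\varepsilon)\log N$
\end{tabular}
\end{center}

If the hierarchy does not collapse, both conjectures are false, and the problems are not in $D^p$ and $D^p_2$ either. The number of calls is then determined up to a factor of two in the Horn case, and with its leading constant in the general case. The lower bounds already apply to the question that motivates the subject: does forgetting increase the size of a minimal formula? They are bounds on oracle calls; completeness for $\The2$ and $\The3$ under many-one reductions is not claimed.

A further result shows that the unary notation matters. With a binary bound the general problem is NEXP-complete, again even for minimal formulae.

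Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:forget} defines the problem, reviews earlier work and develops the lower bound that the two cases share. Section~\ref{sec:horn} deals with Horn formulae and Section~\ref{sec:general} with arbitrary CNF formulae. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Formulae}

Unless stated otherwise, a formula is a set of non-tautological clauses. The empty clause is allowed. The size $\|A\|$ of a formula $A$ counts its literal occurrences, $|A|$ counts its clauses, and $\var(A)$ is the set of its variables. A formula is Horn if none of its clauses has two positive literals.

An assignment is identified with the set of variables it makes true. Inside a formula or an entailment, a set of variables stands for their conjunction. The clause $X\to v$ consists of $v$ and the negations of the variables in $X$; the clause $X\to\bot$ consists of these negations alone.

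A formula is \emph{minimal} if no equivalent formula has smaller size. A prime implicate is an entailed non-tautological clause with no entailed proper subclause. Each clause of a minimal formula is a prime implicate and is not entailed by the other clauses, since otherwise it could be shortened or removed.

\subsection{Complexity classes}

The class $D^p_i$ comprises the intersections of a $\Sig i$ set with a $\Pi^p_i$ set, and $D^p=D^p_1$. Two calls to a $\Sig i$ oracle decide such a set. The sets decided in polynomial time with a constant number of calls form the Boolean hierarchy over $\Sig i$. Those decided with $O(\log N)$ calls form $\The{i+1}$. Calls may depend on the previous answers.

Besides the minimax theorem and Hoeffding's inequality, the proofs use three published results.

\begin{itemize}
\item If $\Pi^p_i\subseteq\Sig i/\mathrm{poly}$, the polynomial hierarchy collapses to $\Sig{i+2}$ (Yap~\cite{yap}).

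\item A randomized algorithm running in time polynomial in $n$ outputs a circuit on $n$ inputs such that, for every nonempty $S\subseteq\{0,1\}^n$, the circuit accepts exactly one element of $S$ with probability at least $1/(8n)$ (Valiant and Vazirani~\cite{vv}).

\item Three-colorability is NEXP-complete for graphs on $\{0,1\}^r$ whose adjacency relation is given by a circuit (Papadimitriou and Yannakakis~\cite{py}).
\end{itemize}

\section{Forgetting}\label{sec:forget}

Throughout the article, $Y$ denotes the variables that are kept.

\begin{definition}
For $Y\subseteq\var(A)$, the Boolean function $A\proj Y$ is true on the assignments over $Y$ that extend to a model of $A$. A formula over $Y$ \emph{expresses forgetting} the other variables from $A$ if it is equivalent to $A\proj Y$. The least size of such a formula is $\fs(A,Y)$.
\end{definition}

This agrees with the definition by consequences~\cite[Theorem~2]{ghosts}.

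\subsection{Size of forgetting}

\begin{definition}
The problem of \emph{size after forgetting} is to decide whether $\fs(A,Y)\le k$, given $A$, $Y$ and $k$. The bound $k$ is in unary unless stated otherwise. An instance is \emph{restricted} if $A$ is minimal and $k=\|A\|$.
\end{definition}

The upper bounds below hold for minimal and non-minimal formulae alike. The lower bounds on oracle calls hold even for algorithms that are only required to work on restricted instances.

When nothing is forgotten, the problem is formula minimization. This is NP-complete for Horn formulae~\cite{hk} and $\Sig2$-complete for CNF formulae~\cite{umans}. Recent work concerns its approximation in the Horn case~\cite{bcm} and its completeness for formulae of arbitrary shape~\cite{jaakkola}.

With forgetting, Zhou~\cite{zhou} proved a $\Sig2$-hardness result. It is inherited from the minimization of formulae that need not be Horn or minimal, and so does not conflict with the Horn upper bound given here. Checking whether a \emph{given} formula expresses forgetting is coNP-complete in the Horn case and $\Pi^p_2$-complete in general~\cite{common}. The closest results to the present ones are the bounds of~\cite{ghosts} recalled in the introduction. That article mentions $\The2$ as one of the classes its bounds leave possible.

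\subsection{Necessary clauses}

The reductions need formulae whose size after forgetting is known exactly. The classical notion of an essential clause provides them. It takes the place of the superirredundancy used in~\cite{ghosts}.

A clause $c\in A$ is \emph{essential} in $A$ if some assignment falsifies $c$ and becomes a model of $A$ whenever a single variable of $c$ is flipped. Such an assignment is a \emph{witness} of $c$.

\begin{lemma}\label{essential}
A clause that is essential in $A$ belongs to every minimal formula equivalent to $A$. In particular, $A$ is minimal if all its clauses are essential.
\end{lemma}

Formulae that share no variable can be measured separately, as is also done in~\cite{ghosts}.

\begin{lemma}\label{additive}
If $A_1$ and $A_2$ are satisfiable and share no variable, and $Y_j\subseteq\var(A_j)$, then
$\fs(A_1\cup A_2,Y_1\cup Y_2)=\fs(A_1,Y_1)+\fs(A_2,Y_2)$.
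If $A_1$ and $A_2$ are also minimal, so is their union.
\end{lemma}

\subsection{How to make a formula minimal}

The reductions of~\cite{ghosts} obtain minimality by splitting certain clauses on new variables. The same device can be applied to all clauses at once. For a formula $P$, a new variable $q$ and a new variable $u_c$ for each clause $c$, let
\[
g(P)=\{c\vee\neg u_c,\ u_c\vee\neg q\mid c\in P\}.
\]

\begin{lemma}\label{guard}
Let $P$ be nonempty and satisfiable.
\begin{enumerate}
\item If $P$ is the disjoint union of $P_0$ and $P_1$, forgetting $\{u_c\mid c\in P_1\}$ from $g(P)$ is expressed by $K=g(P_0)\cup\{c\vee\neg q\mid c\in P_1\}$. All clauses of $g(P_0)$ are essential in $K$.
\item The formula $g(P)$ is satisfiable and minimal, and is Horn if $P$ is.
\item For $Y\subseteq\var(P)$, the function $g(P)\proj(Y\cup\{q\})$ is $\neg q\vee(P\proj Y)$. The number $\fs(g(P),Y\cup\{q\})$ is the minimum of $\|B\|+|B|$ over the formulae $B$ on $Y$ equivalent to $P\proj Y$.
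\end{enumerate}
\end{lemma}

\subsection{Sizes that count solutions}

The Horn and the general case are treated together, by starting from two kinds of conditions.

\begin{definition}
A \emph{predicate of level one} is a CNF formula over $x_1,\dots,x_n$. A \emph{predicate of level two} is an expression $\forall z\,.\,f_1\vee\dots\vee f_r$, where each $f_j$ is a consistent conjunction of literals over $x_1,\dots,x_n$ and a tuple $z$ of other variables. In both cases $n\ge2$ and the variables are listed in the description. A \emph{solution} of a predicate $\Phi$ is an assignment over $x_1,\dots,x_n$ that makes it true. The number of solutions is $\#\Phi$.
\end{definition}

Whether a predicate of level $i$ has a solution is a $\Sig i$-complete problem. The next two lemmas refine reductions of~\cite{ghosts}, and keep their way of encoding assignments. Those reductions determine the size for one answer and bound it from below for the other. Here it is determined for both, so that an increase in one part of a formula can be balanced against a decrease in another.

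In the first construction each solution increases the size.

\begin{lemma}\label{up}
A predicate $\Phi$ over $x_1,\dots,x_n$ can be turned in polynomial time into a satisfiable minimal formula $A^+$ and a set $Y^+$ such that
$\fs(A^+,Y^+)=3n+(n+1)\#\Phi$. At level one, $A^+$ is Horn.
\end{lemma}

In the second, the existence of a solution decreases it.

\begin{lemma}\label{down}
A predicate $\Phi$ can be turned in polynomial time into a satisfiable minimal formula $A^-$, a set $Y^-$ and a polynomially bounded number $b$ such that $\fs(A^-,Y^-)$ is $b-2$ if $\Phi$ has a solution and $b$ otherwise. At level one, $A^-$ is Horn.
\end{lemma}

Suitable numbers of copies give the two effects the same magnitude. Copies of formula~(\ref{hourglass}) and unit clauses then make the bound equal to the size of the input formula.

\begin{lemma}\label{merge}
Predicates $\Phi_1,\dots,\Phi_{2m}$ of the same level over $x_1,\dots,x_n$ can be turned in polynomial time into a restricted instance $I(\Phi_1,\dots,\Phi_{2m})$ whose answer is yes if and only if
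\[
\sum_{h\text{ odd}}\#\Phi_h\ \le\ |\{h\text{ even}\mid\#\Phi_h>0\}|.
\]
At level one its formula is Horn. If each predicate is described by at most $s$ bits, the instance has length at most $m\,s^{c}\log(2m)$ for an absolute constant $c$.
\end{lemma}

\subsection{Necessary oracle calls}

Suppose that the first $h$ predicates have exactly one solution and the others have none. The inequality of Lemma~\ref{merge} reads $\lceil h/2\rceil\le\lfloor h/2\rfloor$, which holds exactly when $h$ is even. The answer thus changes $2m$ times as $h$ grows. An algorithm with few oracle calls has too few sequences of oracle answers to follow these changes.

Counting changes is a known method in the study of bounded queries~\cite{beigel}, and Kadin~\cite{kadin} showed that a collapse of the Boolean hierarchy collapses the polynomial hierarchy. His argument guesses satisfiable formulae. It does not apply directly here, since a guessed predicate cannot be certified to have only one solution. The proof instead draws the predicates from distributions and turns the outcome into advice by the minimax theorem, which Drucker~\cite{drucker} uses for a similar purpose in instance compression.

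\begin{lemma}\label{calls}
Let $i\in\{1,2\}$ and $0<\varepsilon<1$. Suppose that a polynomial-time algorithm solves the instances that Lemma~\ref{merge} produces at level $i$, making at most $(1-\varepsilon)\log N$ calls to a $\Sig i$ oracle when their length $N$ is large enough. Then $\Pi^p_i\subseteq\Sig i/\mathrm{poly}$.
\end{lemma}

\section{Size after forgetting, Horn case}\label{sec:horn}

Level one of Lemma~\ref{calls} provides the lower bound. The upper bound requires partial descriptions of $A\proj Y$ that can be checked in polynomial time, and a measure of progress with polynomially many values.

Let $A$ be Horn. For $X\subseteq Y$, define
\[
\cl(X)=\{v\in Y\cup\{\bot\}\mid A\cup X\models v\}.
\]
This set contains $X$, is monotone in $X$ and is computable in polynomial time. The set $X$ is \emph{closed} if $\cl(X)=X$. The closed sets are exactly the models of $A\proj Y$. Indeed, a model of $A$ whose restriction to $Y$ is $X$ shows that $X$ is closed; conversely, if $X$ is closed then the least model of $A\cup X$ exists and has restriction $X$.

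\begin{definition}
A family $\fam$ of non-closed subsets of $Y$ is \emph{separated} if, for all distinct $X,X'\in\fam$, the set $\cl(X\cap X')$ is contained in $X$ or in $X'$. Its weight and its formula are
\[
w(\fam)=\sum_{X\in\fam}(|Y|+1-|X|),\qquad
H(\fam)=\{X\to v\mid X\in\fam,\ v\in\cl(X)\setminus X\}.
\]
\end{definition}

The weight grows when a set is added or shrunk. These are the two moves of the algorithm of Angluin, Frazier and Pitt~\cite{afp} for learning Horn formulae, which Arias and Balc\'azar~\cite{ab} related to the canonical basis of Guigues and Duquenne~\cite{gd}. The next lemma is a static form of the analysis of that algorithm.

\begin{lemma}\label{separated}
Let $A$ be Horn.
\begin{enumerate}
\item Every minimal formula equivalent to $A\proj Y$ is Horn.
\item No separated family has more than $\fs(A,Y)+1$ members.
\item If $\fam$ is a separated family of maximum weight, $H(\fam)$ is equivalent to $A\proj Y$.
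\end{enumerate}
\end{lemma}

Running the learning algorithm would take an oracle call for each move. This is avoided by never constructing the family. Only its weight is computed. Given that single number, an NP machine can guess a family that attains it and so obtain an explicit Horn formula for $A\proj Y$. What remains is Horn minimization, which the same machine can do.

\begin{lemma}\label{horn-member}
For Horn $A$ and unary $k$, whether $\fs(A,Y)\le k$ is decidable in polynomial time with $\log(k+1)+\log(|Y|+1)+O(1)$ calls to an NP oracle.
\end{lemma}

The two bounds combine into the first theorem. By Lemma~\ref{separated}, it makes no difference whether the formula expressing forgetting is required to be Horn.

\begin{theorem}\label{horn}
Size after forgetting for Horn formulae, with the bound in unary, is in $\The2$: it is solvable in polynomial time with $2\log N+O(1)$ calls to an NP oracle. If the polynomial hierarchy does not collapse, then:
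\begin{enumerate}
\item for no $\varepsilon>0$ is it solvable in polynomial time with $(1-\varepsilon)\log N$ such calls, even on restricted instances;
\item it is outside the Boolean hierarchy over NP, and hence outside $D^p$;
\item it is not $\Sig2$-hard.
\end{enumerate}
\end{theorem}

\section{Size after forgetting, general case}\label{sec:general}

The lower bound is level two of Lemma~\ref{calls}. The upper bound needs a different measure of progress, since the models of $A\proj Y$ are no longer the closed sets of an operator.

A partial description is now a \emph{sample}, a set of assignments over $Y$ each labeled with a truth value. That the labels agree with $A\proj Y$ is a $\Sig2$ property. Progress is measured by the logarithm of the number of formulae of size at most $k$ that agree with the sample. Sipser's hashing method~\cite{sipser} certifies approximate upper bounds on this number within $\Sig2$.

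If no further correctly labeled assignment halves the number, then on every assignment most of the surviving formulae have the right value. A candidate formula can then be compared with this majority instead of with $A$, and the comparison no longer quantifies over the forgotten variables.

Halving and hashing were combined by K\"obler~\cite{kobler} to locate P/poly in the extended low hierarchy, and oracle implementations of halving are known in exact learning~\cite{bcgkt}. The next lemma adapts that method, with parameters chosen to meet the lower bound.

\begin{lemma}\label{general-member}
For a CNF formula $A$ and unary $k$, whether $\fs(A,Y)\le k$ is decidable in polynomial time with $\log(k+1)+O(\log\log N)$ calls to a $\Sig2$ oracle.
\end{lemma}

\begin{theorem}\label{general}
Size after forgetting for CNF formulae, with the bound in unary, is in $\The3$: it is solvable in polynomial time with $\log N+O(\log\log N)$ calls to a $\Sig2$ oracle. If the polynomial hierarchy does not collapse, then:
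\begin{enumerate}
\item for no $\varepsilon>0$ is it solvable in polynomial time with $(1-\varepsilon)\log N$ such calls, even on restricted instances;
\item it is outside the Boolean hierarchy over $\Sig2$, and hence outside $D^p_2$;
\item it is not $\Sig3$-hard.
\end{enumerate}
\end{theorem}

The algorithm relies on the candidate formulae being short enough to guess. A binary bound removes this guarantee, and the result of forgetting can then encode an exponentially large covering problem. The reduction uses Gimpel's method~\cite{gimpel} for disposing of the points that need not be covered, which also underlies the hardness proof of Allender et al.~\cite{ahmps} for minimization from a truth table.

\begin{theorem}\label{binary}
Size after forgetting for CNF formulae, with the bound in binary, is NEXP-complete under polynomial-time many-one reductions. Hardness holds even if the formula is minimal.
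\end{theorem}

\section{Conclusions}

With a unary bound, size after forgetting is decided by logarithmically many calls to an oracle for the class of the corresponding minimization problem: NP for Horn formulae and $\Sig2$ for CNF formulae. If the polynomial hierarchy does not collapse, this many calls are needed. Forgetting then makes minimization harder than any fixed Boolean combination of such questions, without raising it to the next existential level.

Both problems are complete for their $\Theta$ classes under disjunctive truth-table reductions. The rank defined in the proof of Lemma~\ref{calls} writes any $\The{i+1}$ condition as a disjunction of polynomially many $D^p_i$ conditions, one for each odd value, and each of these reduces to the problem by~\cite{ghosts}. Many-one completeness remains open. The construction of Lemma~\ref{merge} falls short of it because the predicates in odd positions contribute their number of solutions, and not just whether they have one.

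Two further questions concern Horn formulae. One is the coefficient of $\log N$, which is left between one and two. The other is the complexity with a binary bound. Lemma~\ref{up} reduces to it the PP-complete problem of comparing the number of models of a CNF formula with a threshold, while the only upper bound given here is NEXP.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{essential}]
Let $B$ be minimal and equivalent to $A$, and let $M$ be a witness of $c$. Some clause $d\in B$ is false in $M$. Flipping any variable of $c$ makes $d$ true, so $d$ contains the literal of that variable that is false in $M$. Hence $c\subseteq d$. Since $d$ is a prime implicate and $c$ is entailed, $d=c$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{additive}]
Let $F_j=A_j\proj Y_j$. Then $(A_1\cup A_2)\proj(Y_1\cup Y_2)=F_1\wedge F_2$, which shows that the size is at most the sum.

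If $F_1\wedge F_2$ entails $c_1\vee c_2$ with $c_j$ over $Y_j$, then $F_j\models c_j$ for some $j$; otherwise two countermodels could be joined. A minimal formula for $F_1\wedge F_2$ therefore splits into $B_1$ over $Y_1$ and $B_2$ over $Y_2$. Fixing a model of $F_2$ shows $B_1\equiv F_1$, and symmetrically $B_2\equiv F_2$. The size is thus at least the sum. The last claim is the case $Y_j=\var(A_j)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{guard}]
1. The variable $u_c$ occurs only in $c\vee\neg u_c$ and $u_c\vee\neg q$. Some value of it satisfies both exactly when $c\vee\neg q$ is true. This gives $K$.

Let $c\in P_0$. A witness of $c\vee\neg u_c$ falsifies $c$ and $q$, and makes $u_c$ the only true $u$-variable. A witness of $u_c\vee\neg q$ satisfies $P$ and $q$, and makes $u_c$ the only false $u$-variable. In both cases, flipping one variable of the clause satisfies all of $K$.

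2. Minimality follows from the first part with $P_1=\emptyset$ and from Lemma~\ref{essential}. Making $q$ and all $u_c$ false satisfies $g(P)$. The clause $c\vee\neg u_c$ is Horn if $c$ is, and $u_c\vee\neg q$ always is.

3. The function is $\neg q\vee(P\proj Y)$ by the first part with $P_0=\emptyset$. It is true whenever $q$ is false, so every non-tautological clause it entails contains $\neg q$. The formulae over $Y\cup\{q\}$ equivalent to it are therefore those of the form $\{c\vee\neg q\mid c\in B\}$ with $B\equiv P\proj Y$. Their size is $\|B\|+|B|$.
\end{proof}

\paragraph{Notation for Lemmas~\ref{up} and~\ref{down}.}
Let $X=\{x_1,\dots,x_n\}$, and let $E=\{e_1,\dots,e_n\}$ and $T=\{t_1,\dots,t_n\}$ be new variables. A star on a literal or on a conjunction denotes the replacement of each $\neg x_h$ by $e_h$. An assignment $\alpha$ over $X$ is encoded by
\[
L_\alpha=\{x_h\mid\alpha\models x_h\}\cup\{e_h\mid\alpha\models\neg x_h\}.
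\]
Let $D_0=\{x_h\to t_h,\ e_h\to t_h\mid 1\le h\le n\}$. A predicate determines a set of variables $C$, a formula $D$ and a set $\Gamma$ of conjunctions, called \emph{triggers}.
\begin{itemize}
\item For $\Phi=f_1\wedge\dots\wedge f_r$ of level one, $C=\{c_1,\dots,c_r\}$ is a set of new variables, $D=D_0\cup\{l^*\to c_j\mid 1\le j\le r,\ l\in f_j\}$, and the only trigger is $T\cup C$.
\item For $\Phi=\forall z\,.\,f_1\vee\dots\vee f_r$ of level two, $C=\emptyset$, $D=D_0$, and the triggers are $T\cup f_j^*$ for $1\le j\le r$.
\end{itemize}
Three properties hold at both levels.
\begin{description}
\item[(T1)] If $\alpha$ is a solution, every model of $D\cup L_\alpha$ satisfies a trigger.
\item[(T2)] If $\alpha$ is not a solution, some model of $D\cup T$ satisfies no trigger and has restriction $L_\alpha$ to $X\cup E$.
\item[(T3)] If $Z\subseteq X\cup E$ contains neither $x_h$ nor $e_h$, the assignment $Z\cup(T\setminus\{t_h\})\cup C$ satisfies $D$ and no trigger.
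\end{description}
For (T1), such a model satisfies $T$. At level one it also satisfies $C$. At level two it satisfies $f_j^*$, where $f_j$ is a term true under $\alpha$ and the values the model gives to $z$. For (T2), at level one give each $c_j$ the value of $f_j$ in $\alpha$; at level two give $z$ values that together with $\alpha$ falsify all terms. For (T3), the only clauses of $D$ with a false head are $x_h\to t_h$ and $e_h\to t_h$, whose bodies are false, and every trigger contains $t_h$.

\begin{proof}[\bf Proof of Lemma~\ref{up}]
Let
\[
P=D\cup\{\neg\gamma\mid\gamma\in\Gamma\}\cup\{\neg x_h\vee\neg e_h\mid1\le h\le n\},
\]
and set $A^+=g(P)$ and $Y^+=X\cup E\cup\{q\}$. At level one, $P$ is Horn.

Consider $Z\subseteq X\cup E$. If $Z$ contains a pair $\{x_h,e_h\}$, it does not extend to a model of $P$. If it contains no pair and is disjoint from some pair, it extends to a model by (T3). In the remaining case $Z=L_\alpha$ for some $\alpha$, and by (T1) and (T2) it extends to a model exactly when $\alpha$ is not a solution. In particular $P$ is satisfiable. By Lemma~\ref{guard}, $A^+$ is satisfiable and minimal, and forgetting is expressed by
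\[
\{\neg x_h\vee\neg e_h\vee\neg q\mid1\le h\le n\}\ \cup\
\{L_\alpha\cup\{q\}\to\bot\mid\alpha\text{ is a solution}\}.
\]
Each of these clauses has the set of its own variables as a witness. Removing $q$ from that set gives a model. Removing another variable leaves a set that contains no pair and is disjoint from some pair, since $n\ge2$; this is a model as well. By Lemma~\ref{essential} the formula is minimal. Its size is $3n+(n+1)\#\Phi$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{down}]
Let $V=X\cup E\cup T\cup C$ and $\gamma_0=T\cup\{x_1,e_1\}$. Define
\[
P_0=D\cup\{\neg\gamma\vee v\mid\gamma\in\Gamma\cup\{\gamma_0\},\ v\in V\setminus\gamma\}.
\]
The variables of $V$ occur only positively in the conjunctions $\gamma$, so no clause is a tautology. A model of $P_0$ that satisfies a trigger or $\gamma_0$ satisfies all of $V$.

Let $P_1$ comprise the unit clauses $v$ for $v\in V$, and let $P=P_0\cup P_1$. Every clause of $P_0$ has at least two literals, including a positive one in $V$. The union is therefore disjoint, and $P\equiv V$. At level one, $P$ is Horn.

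Set $A^-=g(P)$ and forget the variables $u_c$ for $c\in P_1$. By Lemma~\ref{guard}, $A^-$ is satisfiable and minimal, and forgetting is expressed by
\[
K=g(P_0)\cup\{v\vee\neg q\mid v\in V\}.
\]

\noindent\textbf{Form of the minimal formulae.}
Let $B$ be minimal and equivalent to $K$. It contains $g(P_0)$ by Lemmas~\ref{essential} and~\ref{guard}. Let $d$ be any other clause of $B$. Since $d$ is not redundant, some model $M$ of $g(P_0)$ falsifies it. This model falsifies $K$, so it makes $q$ true, and hence all $u_c$ with $c\in P_0$. Making $q$ false turns $M$ into a model of $K$. Therefore $\neg q\in d$.

When $q$ is true, $K$ is equivalent to the conjunction of $V$ and of these $u_c$. The rest of $d$ is entailed by this conjunction, and so contains one of its variables positively. That variable is in $V$, because $M$ falsifies $d$. Since $d$ is prime, $d=v\vee\neg q$ for some $v\in V$.

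Thus $B=g(P_0)\cup\{v\vee\neg q\mid v\in V'\}$ for some $V'\subseteq V$. A formula of this form agrees with $K$ when $q$ is false. It agrees with $K$ when $q$ is true if and only if $P_0\cup V'\models V$. Call such a set $V'$ a \emph{key}. Then
\[
\fs(A^-,Y^-)=\|g(P_0)\|+2\sigma,
\]
where $\sigma$ is the least cardinality of a key.

\medskip\noindent\textbf{Size of the keys.}
The assignment $V\setminus\{x_h,e_h,t_h\}$ falsifies $\gamma_0$, and so satisfies $P_0$ by (T3). Every key therefore meets each of the $n$ triples $\{x_h,e_h,t_h\}$. The set $X\cup\{e_1\}$ is a key, since together with $D$ it entails $\gamma_0$. Hence $n\le\sigma\le n+1$.

If $\alpha$ is a solution, $L_\alpha$ is a key by (T1), and $\sigma=n$. Conversely, a key $V'$ of cardinality $n$ consists of one element of each triple, so $V'\subseteq L_\alpha\cup T$ for some $\alpha$. If $\alpha$ were not a solution, the model given by (T2) would falsify $\gamma_0$ and all triggers. It would then satisfy $P_0\cup V'$ but not $V$, a contradiction.

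So $\sigma=n$ if $\Phi$ has a solution and $\sigma=n+1$ otherwise. The lemma holds with $b=\|g(P_0)\|+2n+2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{merge}]
For each odd $h$, take two copies of the formula that Lemma~\ref{up} builds from $\Phi_h$. For each even $h$, take $n+1$ copies of the formula that Lemma~\ref{down} builds from $\Phi_h$, and let $b_h$ be its number. Give all copies disjoint variables. Let $A$ be their union and $Y$ the union of their kept variables, and set
\[
k=6nm+(n+1)\sum_{h\text{ even}}b_h.
\]
By Lemma~\ref{additive}, $A$ is minimal and
\[
\fs(A,Y)-k=2(n+1)\Bigl(\sum_{h\text{ odd}}\#\Phi_h-|\{h\text{ even}\mid\#\Phi_h>0\}|\Bigr).
\]

It remains to make $k$ equal to $\|A\|$. Formula~(\ref{hourglass}) is minimal: its first clause has the witness $\{a_1,a_2,a_3,b_1,b_2,b_3\}$, the clause $w\to b_1$ has the witness $\{w,b_2,b_3\}$, and the other two are symmetric. The three clauses that result from forgetting $w$ are essential as well; for instance, $a_1a_2a_3\to b_1$ has the witness $\{a_1,a_2,a_3,b_2,b_3\}$. A fresh copy of~(\ref{hourglass}) with $w$ forgotten therefore adds ten to $\|A\|$ and twelve to $\fs(A,Y)$.

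While $k<\|A\|$, add such a copy and increase $k$ by twelve. Then, while $\|A\|<k$, add a unit clause on a fresh forgotten variable. By Lemma~\ref{additive}, these steps preserve minimality and the value of $\fs(A,Y)-k$. They add only Horn clauses. The final formula has $m\,s^{O(1)}$ literal occurrences, each written with $O(\log(ms))$ bits.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{calls}]
Let $c$ be the constant of Lemma~\ref{merge}, and fix an integer $d$ with $(1-\varepsilon)(d+c+1)<d$. For large $s$, set
\[
m=s^d,\qquad N=s^{d+c+1},\qquad Q=\lfloor(1-\varepsilon)\log N\rfloor,\qquad\delta=\frac1{2m}.
\]
Then $2^{Q+1}\le m$. The instances built from $2m$ predicates of at most $s$ bits have length at most $N$, and the algorithm makes at most $Q$ calls on them.

Fix $n\le s$. Among the predicates of level $i$ over $x_1,\dots,x_n$ described by at most $s$ bits, let $\mathcal Z$ be the set of those with no solution and $\mathcal U$ the set of those with exactly one. The main part of the proof builds a $\Sig i$ procedure with polynomial advice that accepts all of $\mathcal Z$ and rejects all of $\mathcal U$. Both sets may be assumed nonempty, since otherwise a constant answer works.

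\medskip\noindent\textbf{The rank of an instance.}
Add a clock and dummy calls to the algorithm, so that it runs in polynomial time and makes exactly $Q$ calls whatever answers it receives. Read a sequence of answers $a\in\{0,1\}^Q$ as a binary number, with the first answer most significant. Let $o(a)\in\{0,1\}$ be the output it leads to.

The sequence $a$ is \emph{supported} if every query that it answers by one belongs to the oracle. This is a $\Sig i$ property. The sequence $a^*$ of the correct answers is supported. No larger sequence is, because at the first difference it answers one to a query outside the oracle.

The \emph{rank} of the instance $I$ is $\rho(I)=2a^*+o(a^*)$. It lies in $\{0,\dots,m-1\}$, and is odd exactly when the answer to $I$ is yes. The condition $\rho(I)\ge j$ is in $\Sig i$, since it holds if and only if some supported $a$ has $2a+o(a)\ge j$.

\medskip\noindent\textbf{Tests.}
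A \emph{test} consists of a position $h\le2m$, predicates from $\mathcal Z\cup\mathcal U$ for the other positions, and a threshold $j\in\{0,\dots,m\}$. It accepts $\Phi$ if placing $\Phi$ in position $h$ gives an instance of rank at least $j$.

The claim is that, for all distributions $\mu$ on $\mathcal Z$ and $\nu$ on $\mathcal U$, some test $\tau$ satisfies
\begin{equation}\label{advantage}
\Pr_{\Phi\sim\mu}[\tau\text{ accepts }\Phi]-\Pr_{\Phi\sim\nu}[\tau\text{ accepts }\Phi]>\delta.
\end{equation}
Suppose that none does. Fix a position $h$, members of $\mathcal U$ before it and members of $\mathcal Z$ after it. Let $r_0$ and $r_1$ be the ranks obtained by drawing position $h$ from $\mu$ and from $\nu$, respectively. By assumption, $\Pr[r_1\ge j]\ge\Pr[r_0\ge j]-\delta$ for $0\le j\le m$.

By Lemma~\ref{merge}, the first instance has answer yes exactly when $h-1$ is even, and the second exactly when $h$ is even. So $r_0$ and $r_1$ have fixed and opposite parities, and no integer is a possible value of both. It follows that, for $0\le j<m$,
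\[
\Pr[r_1\ge j+1]\ \ge\ \Pr[r_0\ge j]-\delta.
\]
This is the assumption at threshold $j$ if $r_1$ never equals $j$, and at threshold $j+1$ if $r_0$ never does. Summing over $j$ gives
\[
\mathbb E[r_1]\ \ge\ \mathbb E[r_0]+1-m\delta\ =\ \mathbb E[r_0]+\tfrac12.
\]

Let $E_h$ be the expected rank when the first $h$ positions are drawn from $\nu$ and the others from $\mu$, all independently. Averaging the last inequality over the fixed positions gives $E_h\ge E_{h-1}+1/2$. Hence $E_{2m}\ge m$, although every rank is less than $m$. This contradiction proves~(\ref{advantage}).

\medskip\noindent\textbf{From tests to advice.}
Consider the finite zero-sum game where one player picks a test $\tau$ and the other a pair $(\Phi,\Psi)\in\mathcal Z\times\mathcal U$. The first receives $\tau(\Phi)-\tau(\Psi)$, where acceptance counts as one and rejection as zero. Against any distribution on pairs, (\ref{advantage}) applied to the two marginals provides a test with expected payoff above $\delta$. By the minimax theorem, some distribution on tests has expected payoff at least $\delta$ against every pair. There is thus a number $\beta$ such that a test drawn from it accepts each member of $\mathcal U$ with probability at most $\beta$, and each member of $\mathcal Z$ with probability at least $\beta+\delta$.

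There are fewer than $2^{s+1}$ predicates. By Hoeffding's inequality and the union bound, some list of $O(s/\delta^2)$ tests approximates all these probabilities within $\delta/3$. For a suitable integer $p$, each member of $\mathcal Z$ is accepted by at least $p$ tests of the list, and each member of $\mathcal U$ by fewer than $p$. The list and $p$ have length polynomial in $s$, and form the advice. The procedure guesses $p$ entries of the list and verifies that they all accept. This is a $\Sig i$ computation.

\medskip\noindent\textbf{Removing uniqueness.}
The conjunction of a predicate with a circuit over its variables $x$ can be written in polynomial time as a predicate of the same level, with as many solutions as the conjunction has. At level one, add a free variable for each gate, the clauses that define the gates and a unit clause for the output. At level two, form a circuit for the conjunction of the given circuit with the DNF. Quantify a variable for each of its gates universally, and use the DNF stating that some gate has a wrong value or the output is true.

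By the theorem of Valiant and Vazirani and the union bound, for all $s$ and $n$ there is a list of $8n(s+1)$ circuits with the following property. If a predicate of at most $s$ bits over $x_1,\dots,x_n$ has a solution, its conjunction with some circuit of the list has exactly one. If it has no solution, neither has any of the conjunctions.

A predicate therefore has no solution if and only if the procedure above accepts all these conjunctions. The advice comprises the lists of circuits, and the advice of the procedure for a polynomial bound on the length of the conjunctions and for every number of variables up to that bound. This places a $\Pi^p_i$-complete problem in $\Sig i/\mathrm{poly}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{separated}]
1. Let $c$ be a prime implicate of $A\proj Y$, and let $X$ be the set of the variables it contains negated. If $A\cup X$ is inconsistent, the subclause $X\to\bot$ is entailed. Otherwise, the least model of $A\cup X$ satisfies a positive literal $v$ of $c$, and the subclause $X\to v$ is entailed. Being prime, $c$ equals this Horn subclause.

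2. Let $B$ be a minimal formula for $A\proj Y$. It is Horn, and has at most $\fs(A,Y)+1$ clauses because at most one is empty. Each member of a separated family is not closed, and so falsifies a clause of $B$. Suppose that distinct members $X$ and $X'$ falsify the same clause $Z\to v$, where $v\in Y\cup\{\bot\}$. Then $Z\subseteq X\cap X'$, so $v\in\cl(X\cap X')$, while $v$ is in neither $X$ nor $X'$. This contradicts separation. The family thus has at most $|B|$ members.

3. A set $Z\subseteq Y$ satisfies $H(\fam)$ if and only if $\cl(X)\subseteq Z$ for every $X\in\fam$ contained in $Z$. All closed sets do. Suppose that a non-closed set does as well, and let $Z$ be an inclusion-minimal such set. It is not in $\fam$, since every member falsifies one of its own clauses.

Say that $X\in\fam$ \emph{conflicts} with $Z$ if $\cl(X\cap Z)$ is contained neither in $X$ nor in $Z$. For such an $X$, three facts hold.
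\begin{itemize}
\item The set $X\cap Z$ is not closed, since its closure is not contained in $X$.
\item It differs from $X$. Otherwise $X\subseteq Z$, and $\cl(X\cap Z)=\cl(X)\subseteq Z$ because $Z$ satisfies $H(\fam)$.
\item It satisfies $H(\fam)$. Let $X'\in\fam$ be contained in $X\cap Z$. Then $X'\ne X$ by the second fact. The set $\cl(X')=\cl(X\cap X')$ is not contained in $X'$, so separation gives $\cl(X')\subseteq X$. Also $\cl(X')\subseteq Z$, because $Z$ satisfies $H(\fam)$.
\end{itemize}
The minimality of $Z$ gives $X\cap Z=Z$. Hence $Z\subsetneq X$ and $\cl(Z)\not\subseteq X$.

If two distinct members $X$ and $X'$ conflicted with $Z$, then $\cl(Z)\subseteq\cl(X\cap X')$ would be contained in one of them, which has just been excluded. So at most one member conflicts with $Z$. Add $Z$ to the family and remove the conflicting member, if any. The new family is separated. Its weight is larger, since $Z$ contributes a positive amount and is strictly smaller than the member it may replace. This contradicts the maximality of $w(\fam)$.
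\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{horn-member}]
Whether an explicitly listed family is separated can be checked in polynomial time. The algorithm has three steps.
\begin{enumerate}
\item Ask whether a separated family with $k+2$ members exists. If so, answer no; this is correct by Lemma~\ref{separated}. Otherwise all separated families have at most $k+1$ members, since their subfamilies are separated. Their weight is then at most $(k+1)(|Y|+1)$.
\item Find the maximum weight $w^*$ by binary search. Each call asks whether some separated family of at most $k+1$ members reaches a given weight.
\item Ask whether there are a separated family $\fam$ of at most $k+1$ members with weight $w^*$, and a Horn formula $B$ over $Y$ with $\|B\|\le k$ and $B\equiv H(\fam)$. Return the answer.
\end{enumerate}
All questions are in NP; for the last, this is because equivalence of Horn formulae is decidable in polynomial time. By the first and third parts of Lemma~\ref{separated}, the last answer is yes exactly when $\fs(A,Y)\le k$. The number of calls is at most $\lceil\log((k+1)(|Y|+1)+1)\rceil+2$.
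\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{horn}]
The upper bound is Lemma~\ref{horn-member}, since $k,|Y|\le N$. The first item follows from Lemmas~\ref{merge} and~\ref{calls} at level one and from Yap's theorem. The second follows in the same way, because a constant number of calls is below $\frac12\log N$ for large $N$. If the problem were $\Sig2$-hard, $\Sig2$ would be contained in $\Delta^p_2\subseteq\Pi^p_2$, and the hierarchy would collapse.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{general-member}]
Let $n=|Y|$ and $F=A\proj Y$. A \emph{candidate} is a formula over $Y$ of size at most $k$. Encode the candidates by strings of a fixed length $\ell=O((k+1)\log(n+2))$ that list the literals and mark the ends of the clauses. Ill-formed strings stand for the empty formula, and the last bit is ignored. Every string then encodes a candidate, and every candidate has at least two codes.

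Let $p$ be the least positive integer with $2^p\ge4(p\ell+n+1)$, and set
\[
t=p\ell+n+1,\qquad M=p\ell+1.
\]
Then $p=O(\log N)$ and $M=O((k+1)\log^2N)$.

A sample $S$ is a set of pairs $(\alpha,b)$, where $\alpha$ is an assignment over $Y$ and $b\in\{0,1\}$. It is \emph{correct} if $F(\alpha)=b$ for all its pairs. Let $V(S)$ be the set of the codes of the candidates that agree with all pairs of $S$. Let $W(S)=V(S)^p\subseteq\{0,1\}^{p\ell}$ be its $p$-fold Cartesian power. Membership in $W(S)$ is decidable in polynomial time. The sample $S\cup\{(\alpha,b)\}$ is written $S+(\alpha,b)$.

\medskip\noindent\textbf{Hashing.}
A \emph{$j$-hash} is a list of $t$ matrices with $j$ rows and $p\ell$ columns over the two-element field. It \emph{isolates} a set $W\subseteq\{0,1\}^{p\ell}$ if, for each $w\in W$, some matrix $H$ of the list satisfies $Hw\ne Hw'$ for all other $w'\in W$. Two facts are needed.
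\begin{description}
\item[(H1)] If a $j$-hash isolates $W$, then $|W|\le t2^j$.
\item[(H2)] Given at most $2^n$ sets of at most $2^{j-1}$ elements each, a single $j$-hash isolates them all.
\end{description}
For (H1), an element $w$ is determined by the position of its matrix $H$ in the list and by $Hw$. For (H2), choose the matrices uniformly and independently. One matrix confuses a given element of a given set with some other element with probability at most $2^{j-1}2^{-j}=1/2$. All $t$ matrices do so with probability at most $2^{-t}$. The total probability of failure is at most $2^n2^{p\ell}2^{-t}<1$.

That a hash isolates $W(S)$ is a coNP property. A failure is shown by one element of $W(S)$ together with a colliding element for each of the $t$ matrices.

\medskip\noindent\textbf{The questions.}
The algorithm asks questions of two kinds.
\begin{description}
\item[$Q_j$, for $0\le j\le M$:] are there a correct sample $S$ with $|S|\le M-j$ and a $j$-hash that isolates $W(S)$?
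\item[$R_j$, for $1\le j\le M$:] are there a correct sample $S$ with $|S|\le M-j$, a candidate $B$ and a $(j-1)$-hash that isolates $W(S+(\alpha,1-B(\alpha)))$ for every assignment $\alpha$?
\end{description}
Both are in $\Sig2$. The existential block contains the sample, the hash, the candidate if any, and a model of $A$ extending each assignment labeled one. What remains is universal: no assignment labeled zero extends to a model of $A$, and isolation never fails.

\medskip\noindent\textbf{The algorithm.}
The answer to $Q_M$ is yes, by (H2) applied to the empty sample. Ask $Q_0$. If the answer is yes, (H1) gives a correct sample with $|V(S)|^p\le t<2^p$. Then $|V(S)|<2$, so no candidate agrees with $S$, and the algorithm correctly answers no.

Otherwise, bisect the interval from $0$ to $M$, always keeping a lower end with answer no and an upper end with answer yes. This does not require the answers to be monotone. It ends at an index $j$ such that $Q_j$ holds and $Q_{j-1}$ does not. Return the answer to $R_j$. The number of calls is at most
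\[
\lceil\log M\rceil+2\le\log(k+1)+O(\log\log N).
\]

\noindent\textbf{If $R_j$ holds, its candidate is equivalent to $F$.}
Let $S$ and $B$ witness $R_j$, and suppose $B(\alpha)\ne F(\alpha)$ for some $\alpha$. The sample $S+(\alpha,1-B(\alpha))$ is then correct and has at most $M-(j-1)$ pairs. Together with the hash of $R_j$ it witnesses $Q_{j-1}$, a contradiction.

\medskip\noindent\textbf{If a candidate $B$ is equivalent to $F$, then $R_j$ holds.}
Let $S$ witness $Q_j$, and set $\lambda=2^{(j-2)/p}$. By (H1) and the choice of $p$,
\[
|V(S)|\le(t2^j)^{1/p}=(4t)^{1/p}\lambda\le2\lambda.
\]
For every $\alpha$, the sample $S+(\alpha,B(\alpha))$ is correct and has at most $M-(j-1)$ pairs. If its set $V$ had at most $\lambda$ elements, its set $W$ would have at most $2^{j-2}$, and (H2) would prove $Q_{j-1}$. Therefore $|V(S+(\alpha,B(\alpha)))|>\lambda$.

The two labels of $\alpha$ partition $V(S)$, so $|V(S+(\alpha,1-B(\alpha)))|<\lambda$. Each of the $2^n$ sets $W(S+(\alpha,1-B(\alpha)))$ thus has fewer than $2^{j-2}$ elements. By (H2), a single $(j-1)$-hash isolates them all.
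\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{general}]
The upper bound is Lemma~\ref{general-member}. The first two items follow from Lemmas~\ref{merge} and~\ref{calls} at level two and from Yap's theorem. If the problem were $\Sig3$-hard, $\Sig3$ would be contained in $\Delta^p_3\subseteq\Pi^p_3$, and the hierarchy would collapse.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{binary}]
Every function over $Y$ has a formula of size at most $|Y|2^{|Y|}$. A formula of size at most $\min(k,|Y|2^{|Y|})$ can be guessed and compared with $A\proj Y$ in exponential time. This proves membership. Hardness is shown by a reduction from the three-colorability of a graph on $\{0,1\}^r$ given by a circuit.

\medskip\noindent\textbf{From coloring to satisfiability.}
Take a variable $z_{v,a}$ for each vertex $v$ and each $a\in\{0,1,2,3\}$; those with $a=0$ only round up the count. Take the clause $(z_{v,1},z_{v,2},z_{v,3})$ for each vertex, and the clause $(\neg z_{u,a},\neg z_{v,a},\neg z_{v,a})$ for all adjacent $u,v$ and each $a\in\{1,2,3\}$. Clauses are here ordered triples of literals. They are jointly satisfiable exactly when the graph is three-colorable.

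Let $n=r+4$. There are $2^{n-2}$ variables. By appending a parity bit to their names, identify the $2^{n-1}$ literals with the strings of even weight in $\{0,1\}^n$. Fix a string $o$ of odd weight.

\medskip\noindent\textbf{From satisfiability to covering.}
A \emph{point} is a triple $p=(p_1,p_2,p_3)$ of strings of length $n$. For $h\in\{1,2,3\}$ and a literal $l$, the \emph{slab} $(h,l)$ is the set of the points with $p_h=l$. The union $U$ of the slabs comprises the points that have a component of even weight, so $|U|=7\cdot2^{3n-3}$.

The set $R\subseteq U$ contains the clauses. For each variable $z$ and each ordered pair $h\ne h'$, it also contains the point with $z$ in position $h$, $\neg z$ in position $h'$ and $o$ in the third. Membership in $U$ and in $R$ is decidable in polynomial time. Let $\kappa$ be the least number of slabs that cover $R$.

Each of the six points added for $z$ lies in exactly two slabs, $(h,z)$ and $(h',\neg z)$. These pairs are the edges of a cycle on six slabs. Covering them takes at least three slabs, and the only covers by three are the three slabs of $z$ and the three slabs of $\neg z$. A cover of $R$ by at most $3\cdot2^{n-2}$ slabs therefore selects one literal of each variable. Such a selection covers a clause exactly when it includes one of its literals. Hence $\kappa\le3\cdot2^{n-2}$ if and only if the graph is three-colorable.

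\medskip\noindent\textbf{From covering to size.}
Let $\pi(p)$ be the parity of the $3n$ bits of $p$. Define a function $F_1$ of $3n+2$ variables and a function $F_2$ of $3n+1$ other variables by their zeros:
\begin{align*}
F_1^{-1}(0)&=\{(p,1,1)\mid p\in U\}\cup\{(p,\pi(p),1-\pi(p))\mid p\in U\setminus R\},\\
F_2^{-1}(0)&=\{(p,\pi(p))\mid p\in R\}.
\end{align*}
A formula for a function corresponds to a cover of its zeros by subcubes of zeros. A clause has one literal for each coordinate that its subcube fixes. Call $\|B\|+|B|$ the \emph{cost} of $B$. A formula of least cost uses only maximal subcubes.

A zero $(p,\pi(p),1-\pi(p))$ of $F_1$ has exactly one zero at Hamming distance one, namely $(p,1,1)$. The only maximal subcube that contains it consists of these two zeros. This subcube must be used, and costs $3n+2$.

Every other maximal subcube has the form $C_1\times C_2\times C_3\times\{(1,1)\}$ with $C_1\times C_2\times C_3\subseteq U$. Some $C_h$ contains no string of odd weight, and is therefore a single string of even weight. By maximality, the subcube is a slab followed by $(1,1)$. It costs $n+3$.

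The zeros that the compulsory subcubes leave uncovered are the $(p,1,1)$ with $p\in R$. The least cost for $F_1$ is thus $(3n+2)|U\setminus R|+(n+3)\kappa$. No two zeros of $F_2$ are adjacent, so its least cost is $(3n+2)|R|$. The sum no longer depends on $|R|$, which the reduction does not know:
\[
(3n+2)|U|+(n+3)\kappa.
\]

Circuits for $F_1$ and $F_2$ can be built in polynomial time. A variable for each gate turns them into formulae $P_1$ and $P_2$ with $P_j\proj Y_j=F_j$, where $Y_j$ is the set of the variables of $F_j$. Both formulae are satisfiable. Let $A=g(P_1)\cup g(P_2)$, where the two parts have disjoint variables and use $q_1$ and $q_2$ in the role of $q$. Let $Y=Y_1\cup Y_2\cup\{q_1,q_2\}$. By Lemmas~\ref{additive} and~\ref{guard}, $A$ is minimal and $\fs(A,Y)$ is the sum above. The graph is three-colorable if and only if
\[
\fs(A,Y)\le7(3n+2)2^{3n-3}+3(n+3)2^{n-2},
\]
and this bound has $O(n)$ binary digits.
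\end{proof}

\begin{thebibliography}{99}

\bibitem{ahmps}
E.~Allender, L.~Hellerstein, P.~McCabe, T.~Pitassi, and M.~Saks.
Minimizing disjunctive normal form formulas and $AC^0$ circuits given a truth table.
\emph{SIAM Journal on Computing}, 38, 2008.

\bibitem{afp}
D.~Angluin, M.~Frazier, and L.~Pitt.
Learning conjunctions of Horn clauses.
\emph{Machine Learning}, 9, 1992.

\bibitem{ab}
M.~Arias and J.~L. Balc\'azar.
Construction and learnability of canonical Horn formulas.
\emph{Machine Learning}, 85, 2011.

\bibitem{beigel}
R.~Beigel.
Bounded queries to SAT and the Boolean hierarchy.
\emph{Theoretical Computer Science}, 84, 1991.

\bibitem{bcm}
E.~Boros, O.~\v{C}epek, and K.~Makino.
A polynomial time approximation for the minimization of implication systems and Horn CNFs.
arXiv:2611.20239, 2026.

\bibitem{bcgkt}
N.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon.
Oracles and queries that are sufficient for exact learning.
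\emph{Journal of Computer and System Sciences}, 52, 1996.

\bibitem{drucker}
A.~Drucker.
New limits to classical and quantum instance compression.
\emph{SIAM Journal on Computing}, 44, 2015.

\bibitem{gimpel}
J.~F. Gimpel.
A method of producing a Boolean function having an arbitrarily prescribed prime implicant table.
\emph{IEEE Transactions on Electronic Computers}, 14, 1965.

\bibitem{gd}
J.-L. Guigues and V.~Duquenne.
Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires.
\emph{Math\'ematiques et Sciences Humaines}, 95, 1986.

\bibitem{hk}
P.~L. Hammer and A.~Kogan.
Optimal compression of propositional Horn knowledge bases: complexity and approximation.
\emph{Artificial Intelligence}, 64, 1993.

\bibitem{jaakkola}
R.~Jaakkola.
Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions.
arXiv:2610.34516, 2026.

\bibitem{kadin}
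J.~Kadin.
The polynomial time hierarchy collapses if the Boolean hierarchy collapses.
\emph{SIAM Journal on Computing}, 17, 1988.

\bibitem{kobler}
J.~K\"obler.
Locating P/poly optimally in the extended low hierarchy.
\emph{Theoretical Computer Science}, 134, 1994.

\bibitem{common}
P.~Liberatore.
Common equivalence and size after forgetting.
arXiv:2006.11152, 2020.

\bibitem{ghosts}
P.~Liberatore.
The ghosts of forgotten things: A study on size after forgetting.
arXiv:2005.04123, 2020.

\bibitem{py}
C.~H. Papadimitriou and M.~Yannakakis.
A note on succinct representations of graphs.
\emph{Information and Control}, 71, 1986.

\bibitem{sipser}
M.~Sipser.
A complexity theoretic approach to randomness.
In \emph{Proceedings of STOC}, 1983.

\bibitem{umans}
C.~Umans.
The minimum equivalent DNF problem and shortest implicants.
\emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem{vv}
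L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47, 1986.

\bibitem{yap}
C.~K. Yap.
Some consequences of non-uniform conditions on uniform classes.
\emph{Theoretical Computer Science}, 26, 1983.

\bibitem{zhou}
Y.~Zhou.
Polynomially bounded forgetting.
In \emph{Proceedings of PRICAI}, 2014.

\end{thebibliography}

\end{document}
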